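# Global Convergence of Learning Algorithms with Few Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many weights an on-line learning algorithm needs if its limiting ordinary differential equation is to lead to a nearly optimal network in every environment of a given convex family. The answer depends on one integer $N$, the number of expectations needed to certify near-optimality. Convergence from all starting points takes $N$ or $N+1$ weights. Exponentially fast convergence from almost all starting points takes $\sqrt{2N}+O(1)$ weights, and if the rate requirement is dropped, three suffice. The lower bounds hold for every smooth learning rule and every architecture, with no assumption on the equilibria. As applications, we show that a globally convergent substitute for back-propagation needs exponentially many weights, and that Oja's feature extraction rule is within one weight of the minimum.

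## 1 Introduction

Whether a network can be trained without getting stuck is one of the oldest questions in neural network learning. Local minima are usually blamed on a particular error function or architecture, and one may hope that a better learning rule would be free of them. In this paper, we find what such a rule has to cost.

We consider on-line algorithms

$$\theta_{i+1}=\theta_i+\epsilon\,Q(z_i,\theta_i), \tag{1}$$

where $z_i$ is the current training pattern and $\theta\in\mathbb R^k$ collects all adapted quantities, which we call weights. Kuan & Hornik (1990) showed that for stationary ergodic patterns with marginal law $P$, the interpolated estimates converge as $\epsilon\to0$, on bounded time intervals, to the solution of the ordinary differential equation (ODE)

$$\dot\theta=\bar Q(P,\theta):=\mathbf E_P\,Q(z,\theta). \tag{2}$$

They noted that the ideal case is an ODE with a single, globally attractive equilibrium, and that they knew of no network learning algorithm of this kind. They also noted that some feature extraction algorithms at least have no undesired stable equilibria. This leaves open whether better algorithms had simply not been found.

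Work on this question has mostly dealt with gradient descent. Undesired local minima have been exhibited in many architectures (Sontag & Sussmann, 1989; Auer, Herbster & Warmuth, 1996; Safran & Shamir, 2018). The results closest to ours are those of Christof (2021) and Ding, Li & Sun (2022), who create local minima by choosing residuals orthogonal to the local variations of the network. A different line of work bounds the dimension of convex surrogate losses and estimating equations (Ramaswamy & Agarwal, 2016; Frongillo & Kash, 2021). It does not cover algorithms which have undesired equilibria but almost always avoid them. Statistical query bounds (Kearns, 1998) and time–space bounds (Raz, 2019) apply to general algorithms, but restrict precision or training time.

We allow any smooth rule $Q$, any architecture and unlimited training time. Within this class we determine, to within two, the least number of weights needed for global convergence and for almost global exponential convergence. For classification, it follows that whatever error guarantee an algorithm of the second kind achieves with $k$ weights is also achieved, up to an arbitrarily small loss, by convex training of a linear model with $(k+1)(k+2)/2$ fixed features.

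Section 2 states the general results. Section 3 applies them to back-propagation and to feature extraction. The two theorems are proved in the appendix.

## 2 The weights needed for global convergence

A learning problem consists of a set $Z$ of patterns, a family $\mathcal P$ of environments (laws on $Z$), a set $\mathcal A$ of networks, a loss $\ell(z,a)$, and a nonempty reference class $H\subset\mathcal A$. The error and the excess error of $a\in\mathcal A$ are

$$\Phi(P,a)=\mathbf E_P\,\ell(z,a),\qquad R(P,a)=\Phi(P,a)-\inf_{h\in H}\Phi(P,h).$$

An *algorithm with $k$ weights* is a rule $Q:Z\times\mathbb R^k\to\mathbb R^k$ together with a map $F:\mathbb R^k\to\mathcal A$ which gives the network in use. The values of $F$ need not lie in $H$, so the trained network may be much larger than those it competes with. Momentum terms, adaptive gains and curvature estimates can be included in $\theta$, provided that they are updated as in (1).

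**Definition.** *Call $\theta$ desired for $P$ if $R(P,F(\theta))\le\delta$. An algorithm has property (G), (E) or (C) with tolerance $\delta$ if the corresponding statement holds for every $P\in\mathcal P$.*

- *(G) Every solution of (2) converges to a desired point.*
- *(E) For Lebesgue almost every starting point, the solution converges exponentially fast to a desired point.*
- *(C) For Lebesgue almost every starting point, the solution converges to a desired point.*

The limit, and the constants in the exponential bound, may depend on both the environment and the starting point. A single equilibrium which is globally attractive and desired gives (G).

The following conditions are in force throughout.

[A 1] $Z$ is finite, and $\mathcal P$ is closed, convex and has more than one element.

[A 2] $0\le\ell\le1$.

[A 3] For each $z$, $Q(z,\cdot)$ is twice continuously differentiable and $\ell(z,F(\cdot))$ is Borel measurable.

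The size of $Z$ does not enter the theorems, and lower bounds pass to any larger family of environments. Convexity says that a mixture of admissible environments is admissible. It holds when the targets may be noisy in an unknown way, but typically fails if they are promised to be exact outputs of a member of $H$. The form (1) matters because it makes $\bar Q$ affine in $P$. Averaging updates over a batch preserves this, whereas nonlinear operations on a batch need not.

We regard $\mathcal P$ as a convex body in its affine hull $\mathbb R^D$; interiors and Lebesgue measure refer to this space. Define

$$w_n(P)=\inf_{a\in\mathcal A}\ \inf_{g:Z\to\mathbb R^n}\ \sup\{R(\tilde P,a):\tilde P\in\mathcal P,\ \mathbf E_{\tilde P}\,g=\mathbf E_P\,g\},\qquad w_n=\sup_{P\in\mathcal P}w_n(P). \tag{3}$$

If $w_n<\delta$, then in each environment there are $n$ expectations whose values prove that a certain network has excess error below $\delta$. This is a version of the radius of information (Traub, Wasilkowski & Woźniakowski, 1988) in which the statistics are chosen with knowledge of $P$. It involves no dynamics. Put

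$$\nu(k)=k+\frac{k(k+1)}2=\frac{k(k+3)}2.$$

**Theorem 1.**

*(a) If an algorithm with $k$ weights has property (G) with tolerance $\delta$, then $w_k\le\delta$. If $w_k<\delta$, then some algorithm with $k+1$ weights has this property.*

*(b) If an algorithm with $k$ weights has property (E) with tolerance $\delta$, then $w_{\nu(k)}\le\delta$. If $w_{\nu(k)}<\delta$, then some algorithm with $k+2$ weights has this property.*

*(c) For every $\delta>0$, some algorithm with three weights has property (C) with tolerance $\delta$.*

*In all three constructions, $Q$ is infinitely differentiable.*

Let $\delta>0$ differ from the finitely many values of $w_n$, and let $N$ be the least $n$ with $w_n<\delta$. The least numbers of weights for (G), (E) and (C) are then

$$N\text{ or }N+1,\qquad \sqrt{2N}+O(1),\qquad\text{at most }3.$$

The algorithms constructed in the proof perform exhaustive searches and serve only to show that the bounds are sharp. Part (c) also shows that the lower bounds do not come from a lack of storage: three real weights can hold, and even find, a good network.

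The main part of the theorem is the lower bound in (b). It follows from a result which produces traps for a given algorithm.

**Theorem 2.** *Consider an algorithm with $k$ weights, and an open set $B\subset\operatorname{int}\mathcal P$ with $\inf_{P\in B}w_{\nu(k)}(P)>\delta$. Suppose that the solution of (2) converges exponentially fast for a set of pairs $(P,\theta(0))\in B\times\mathbb R^k$ of positive measure. Then, for a set of pairs in $\mathcal P\times\mathbb R^k$ of positive measure, it converges exponentially fast to a limit $\theta^*$ with $R(P,F(\theta^*))>\delta$.*

By the theorem of Kuan & Hornik, these traps also capture algorithm (1). For any stationary ergodic patterns with such a marginal $P$ and any $T$, the estimates follow the trapped solution for $T/\epsilon$ steps, with probability tending to one.

The number $\nu(k)$ is easy to explain at an equilibrium $\theta^*$ whose Jacobian $J$ has all eigenvalues in the open left half plane. Choose $S$ positive definite with $SJ+J'S$ negative definite, where $'$ denotes transpose. The vector $\bar Q(P,\theta^*)$ and the symmetric matrix $SJ+J'S$ make up $\nu(k)$ expectations. Every environment which shares them also has $\theta^*$ as an asymptotically stable equilibrium.

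In redundant networks, however, equilibria are not isolated, and no finite number of derivatives at one point controls the motion along them. The proof of Theorem 2 therefore moves a whole set of equilibria at once, each into its own new environment.

## 3 Applications

### 3.1 Back-Propagation and Its Possible Substitutes

Let $z=(x,y)$, where the input $x$ has a fixed law $\mu$ with finite support and $y=\pm1$. An environment $P_f$ is specified by an arbitrary regression function $f(x)=\mathbf E(y\mid x)\in[-1,1]$. Networks are functions $a(x)\in[-1,1]$, and

$$\ell(z,a)=\tfrac12\,(1-y\,a(x))=\tfrac12\,|y-a(x)|.$$

Thus $\Phi$ is the probability of misclassification, with intermediate outputs read as randomized decisions. Norms and inner products of functions refer to $\mu$. Let

$$\kappa_n=\inf_{\dim V\le n}\ \sup_{h\in H}\ \inf_{v\in V}\|h-v\|_1$$

be the Kolmogorov width of $H$, where $V$ ranges over linear spaces of functions.

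**Corollary 1.** *For an algorithm with $k$ weights and tolerance $\delta$, property (G) implies $\kappa_{k+1}\le2\delta$, and property (E) implies $\kappa_{(k+1)(k+2)/2}\le2\delta$. Conversely, if $\kappa_k<2\delta$, there is a gradient algorithm with at most $k$ weights whose ODE has, in every environment, a single equilibrium which is desired and attracts all solutions exponentially fast.*

For the proof, we use $L^1$ duality as in Dachman-Soled et al. (2015), and $L^1$ regression as in Kalai et al. (2008). Given $a$ and $g:Z\to\mathbb R^n$, let $V$ be spanned by $a$ and the components of $g(\cdot,1)-g(\cdot,-1)$. For each $h\in H$, the Hahn–Banach theorem gives $f\perp V$ with $|f|\le1$ and $\langle f,h\rangle=\inf_{v\in V}\|h-v\|_1$. Then $g$ has the same mean under $P_f$ as under $P_0$, and

$$R(P_f,a)\ge\tfrac12\langle f,h-a\rangle=\tfrac12\langle f,h\rangle.$$

Hence

$$w_n\ge w_n(P_0)\ge\kappa_{n+1}/2, \tag{4}$$

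and Theorem 1 gives the first two assertions.

For the converse, let the components of $b(x)$ be a basis of a space which approximates $H$ to within some $\kappa<2\delta$. Put

$$Q(z,\theta)=-\nabla_\theta\Big(\sqrt{\eta^2+(y-\theta'b(x))^2}+\eta|\theta|^2\Big),$$

and let $F(\theta)$ be $\theta'b$ truncated to $[-1,1]$. The mean criterion is strongly convex, so all solutions converge exponentially fast to its minimizer $\theta^*$. A best approximation $\theta_h'b$ of $h$ has $L^1$ norm at most 2, so $|\theta_h|^2\le C$ uniformly in $h$. Comparing the criterion at $\theta^*$ and $\theta_h$ gives

$$2\Phi(P,F(\theta^*))\le\mathbf E|y-\theta^{*\prime}b(x)|\le2\Phi(P,h)+\kappa+\eta(1+C).$$

It remains to take $\eta$ small.

A single, globally attractive equilibrium is therefore attainable, but it never guarantees more than a perceptron with fixed features and one additional weight. For the usual networks this is a severe restriction.

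**Corollary 2.** *Let $\mu$ be uniform on $\{-1,1\}^d$, and suppose that an algorithm with $k$ weights has property (G) or (E) with tolerance $0<\delta<1/2$.*

*(i) If $H$ consists of the networks with one hidden layer of $m\le d$ threshold units, then*

$$(k+2)^4\ge(\tfrac12-\delta)^3\sum_{j\le m}\binom dj.$$

*For $m=d$, this gives $k\ge(\tfrac12-\delta)^{3/4}\,2^{d/4}-2$.*

*(ii) If $H$ consists of the single threshold units, then $(k+2)^4\ge\delta^3\binom dm$ for every odd $m\le\min(d,1/(32\delta^2))$.*

The same bounds hold for sigmoid units, which approximate threshold units.

The proof is a standard width estimate by truncation; see Malykhin (2024) for related bounds. Suppose that there are $L$ orthonormal functions $\chi$ with values $\pm1$, each of which satisfies $\langle\chi,h\rangle\ge c$ for some $h\in H$. Let $\dim V\le n$. By Auerbach's lemma, $V$ has a basis $v_1,v_2,\dots$ of $L^1$ unit vectors whose coordinate functionals have norm one. Thus $|v|\le\|v\|_1\sum_j|v_j|$ for $v\in V$. The set $U=\{\sum_j|v_j|\le n/\eta\}$ has measure at least $1-\eta$, and

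$$\|v1_U\|_2^2\le\|v\|_1^2\,n/\eta.$$

By Bessel's inequality, the orthogonal projection of some $\chi$ on $\{v1_U:v\in V\}$ has squared norm at most $n/L$. Let $v\in V$ be a best $L^1$ approximation of the corresponding $h$. Then $\|v\|_1\le2$ and

$$\|h-v\|_1\ge\langle\chi1_U,h-v\rangle\ge c-\eta-2n/\sqrt{\eta L}.$$

Taking $\eta=(n^2/L)^{1/3}$ gives $\kappa_n\ge c-3(n^2/L)^{1/3}$. With $n=(k+1)(k+2)/2$, Corollary 1 now yields

$$(k+2)^4\ge4n^2\ge(c/2-\delta)^3L.$$

For (i), take the parities of at most $m$ inputs. They belong to $H$, so $c=1$. For (ii), take the parities of exactly $m$ inputs. Up to sign, the correlation of such a parity with the majority of the same inputs is the probability of a tie among $m-1$ of them. This is at least $(2m)^{-1/2}\ge4\delta$, which completes the proof.

Part (ii) is nearly sharp. Threshold units are approximated in $L^1$ to within $\delta$ by polynomials of degree $O(\delta^{-2}\log^2(1/\delta))$ (Diakonikolas et al., 2010). For fixed small $\delta$ and large $d$, competing with *one* neuron under (G) or (E) thus takes between $d^{\,\Omega(\delta^{-2})}$ and $d^{\,O(\delta^{-2}\log^2(1/\delta))}$ weights.

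For back-propagation itself, the convergence hypothesis of Theorem 2 holds automatically. Let $F(x,\theta)\in[-1,1]$ be any three times continuously differentiable network which can produce the zero function, and let $Q=\nabla F\,(y-F)$. Suppose that $\delta<\kappa_{\nu(k)+1}/2$. By (4) and inequality (6) of the appendix, we can take $B=\{P_f:\max|f|<t\}$ with $t$ small.

In the open set $\{\theta:\max|F(\cdot,\theta)|<t\}$, choose $\theta_1$ at which $\theta\mapsto F(\cdot,\theta)$ has the largest rank $s$. By the constant rank theorem, there are coordinates near $\theta_1$ in which $F$ depends on only $s$ variables and is an immersion in these. For $f=F(\cdot,\theta_1)$, the mean square error has a nondegenerate minimum in these variables, and this minimum persists for nearby $f$. We obtain a manifold of equilibrium pairs $(P,\theta)$ of dimension $D+k-s$, each with exactly $s$ negative eigenvalues. By the lemma in the appendix, it attracts a set of positive measure exponentially fast. Hence back-propagation has traps with excess error above $\delta$, whatever the architecture.

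### 3.2 Feature Extraction in Linear Networks

Let $Z$ be a finite set of unit vectors in $\mathbb R^d$ which contains the $d^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. Let $\mathcal P$ consist of all laws on $Z$, and write $\Sigma=\mathbf E\,xx'$. Take for $H=\mathcal A$ the orthogonal projections of rank $p$, where $1\le p<d$, and let $\ell(x,a)=|x-ax|^2$. This is the problem of principal component analysis.

**Corollary 3.** *Let $0\le\delta<1/(2d^2)$. Property (G) requires $k\ge d(d+1)/2-1$, and this many weights suffice for a single, globally attractive, optimal equilibrium. Property (E) requires $k\ge d-1$. For $p=1$, the rule of Oja (1982), which has $d$ weights, has property (E) with tolerance zero.*

To see this, let $C$ be symmetric with trace zero and entries in $[-1,1]$. Let $P_C$ give mass $(1+C_{ii})/d^2$ to $e_i$ and mass $(1\pm C_{ij})/d^2$ to $(e_i\pm e_j)/\sqrt2$. Then $\Sigma=I/d+C/d^2$.

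If $g$ has $n<d(d+1)/2-1$ components, there is such a $C$ with $\max|C_{ij}|=1$ for which $g$ has the same mean under $P_C$, $P_0$ and $P_{-C}$. For any $a$, the quantity $d^2\,(R(P_C,a)+R(P_{-C},a))$ is the sum of the $p$ largest eigenvalues of $C$ minus the sum of the $p$ smallest. This is at least $\lambda_{\max}(C)-\lambda_{\min}(C)\ge1$. Hence $w_n\ge1/(2d^2)$. Both lower bounds follow from Theorem 1 and the identity

$$\nu(d-1)=d(d+1)/2-1. \tag{5}$$

A single, globally attractive equilibrium is obtained by keeping a running average of the traceless part of $xx'$, with $F$ the projection on $p$ leading eigenvectors. Finally, Oja's ODE $\dot\theta=\Sigma\theta-(\theta'\Sigma\theta)\theta$, analyzed by Oja & Karhunen (1985), has the solution

$$\theta(t)=e^{t\Sigma}\theta_0\,\big(1-|\theta_0|^2+|e^{t\Sigma}\theta_0|^2\big)^{-1/2}.$$

It converges exponentially fast to a leading unit eigenvector unless $\theta_0$ is orthogonal to the leading eigenspace. This proves the corollary.

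Thus no modification of the feature extraction algorithms discussed by Kuan & Hornik can have a single, globally attractive, optimal equilibrium unless it uses enough weights to store the covariance matrix. Oja's rule makes the full quadratic saving allowed by Theorem 1. Indeed, its vector fields are tangent to the unit sphere, which has dimension $d-1$. The proof of Theorem 2 is local and applies to weights on a manifold, so (5) shows that in that setting the count $\nu(k)$ cannot be lowered even by one.

## Appendix – Proofs of the theorems

By [A 2], $|R(P,a)-R(\tilde P,a)|$ is at most twice the total variation distance between $P$ and $\tilde P$. If $\tilde P$ is admissible in the supremum (3) for $P$, then $(1-t)\tilde P+tP_1$ is admissible for $(1-t)P+tP_1$. Therefore

$$w_n((1-t)P+tP_1)\ge w_n(P)-2t,\qquad P,P_1\in\mathcal P,\quad0\le t\le1. \tag{6}$$

### A lemma on exponential convergence

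Let $X$ be a $C^2$ vector field on $\mathbb R^l$. The *index* of an equilibrium is the number of eigenvalues of the Jacobian with negative real part, counted with multiplicity. For a set $E$ of equilibria, let $W(E)$ be the set of points whose solutions converge exponentially fast to a point of $E$. It is a Borel set if $E$ is. We write $\mathcal H^j$ for $j$-dimensional Hausdorff measure.

**Lemma.** *The equilibria near an equilibrium of index $s$ lie in a $C^2$ manifold of dimension $l-s$. If $E$ is a Borel set of equilibria of index $s$, then $W(E)$ has positive Lebesgue measure if and only if $\mathcal H^{l-s}(E)>0$.*

We use the classical Lyapunov–Perron construction. Let $e_0$ have index $s$, let $A$ be its Jacobian, and let $\Pi$ be the spectral projection on the stable subspace $V$. Near $e_0$, the set $M=\{\Pi X=0\}$ is a manifold which contains all equilibria. Its tangent space at $e_0$ is $\ker\Pi$.

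Choose $\alpha>0$ such that the stable eigenvalues have real parts below $-2\alpha$. Let $Y$ be the Banach space of continuous paths with norm $\sup_{t\ge0}e^{\alpha t}|y(t)|$. For $e$ near $e_0$, put $N_e(y)=X(e+y)-X(e)-Ay$. A path $y\in Y$ solves $\dot y=X(e+y)-X(e)$ with $\Pi y(0)=\xi$ if and only if

$$y(t)=e^{tA}\xi+\int_0^te^{(t-\tau)A}\Pi N_e(y(\tau))\,d\tau-\int_t^\infty e^{(t-\tau)A}(I-\Pi)N_e(y(\tau))\,d\tau.$$

The right side is a $C^1$ map of $(e,\xi,y)$ into $Y$, and its $y$-derivative vanishes at $(e_0,0,0)$. The implicit function theorem gives a unique small solution. Put $\Gamma(e,\xi)=e+y(0)$. Then $\Gamma(e,0)=e$, and $\partial_\xi\Gamma(e_0,0)$ is the inclusion of $V$. Hence $\Gamma$ is a diffeomorphism from a neighborhood $M_0\times V_0$ of $(e_0,0)$ in $M\times V$ onto an open set. The set

$$K=\Gamma((E\cap M_0)\times V_0)$$

lies in $W(E)$, and has positive measure if and only if $\mathcal H^{l-s}(E\cap M_0)>0$.

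Conversely, let $e+y(t)$ be a solution with $e\in E\cap M_0$ and $y(t)=O(e^{-ct})$, $c>0$. Since $e$ has index exactly $s$, its stable eigenvalues also have real parts below $-2\alpha$ if $M_0$ is small. Apply the variation of constants formula above with the Jacobian at $e$. The nonlinear term is then $O(|y|^2)$, so the rate improves from $c$ to $\min(2c,2\alpha)$. By iteration, $y(t)=O(e^{-2\alpha t})$.

The time shifts of $y$ therefore tend to zero in $Y$, and the solution lies in $K$ at all large integer times. The flow maps are local diffeomorphisms, so $W(E\cap M_0)$ is null if $K$ is. Countably many sets $M_0$ cover $E$, and the lemma follows.

### Proof of Theorem 2

We apply the lemma to $X(P,\theta)=(0,\bar Q(P,\theta))$ on $\mathbb R^l$, where $l=D+k$. The index of an equilibrium $(P,\theta)$ is that of $\partial_\theta\bar Q(P,\theta)$. Since $\bar Q$ is affine in $P$,

$$\bar Q(P+\Delta,\theta)=\bar Q(P,\theta)+q(\theta)\Delta$$

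for a $k\times D$ matrix $q(\theta)$ of class $C^2$. Choose $0<\eta<1$ with $w_{\nu(k)}(P)>\delta+4\eta$ on $B$.

*Step 1: a typical limit.* By the hypothesis and the lemma, there is an $s$ for which the equilibria of index $s$ in $B\times\mathbb R^k$ have positive $\mathcal H^{l-s}$ measure. Split them into finitely many Borel sets on each of which

1. one fixed set of rows of $q(\theta)$ is a basis of its row space;
2. each of the losses $\ell(z,F(\theta))$ varies by at most $\eta$.

One of these sets has a Borel subset $E$ of positive measure which lies in a manifold $M$ of dimension $l-s$. Let $e^*=(P^*,\theta^*)\in E$ be a point of density of $E$ in $M$.

If a $C^1$ map vanishes on a subset of a manifold, its derivative along the manifold vanishes at each point of density of that subset. So the Jacobian of $X$ at $e^*$ has rank at most $s$, and the same holds for $J=\partial_\theta\bar Q(P^*,\theta^*)$. As $J$ has index $s$, the space $\mathbb R^k$ is the direct sum of its stable subspace and its kernel. Solving the Lyapunov equation on the stable subspace gives a positive definite $S$ such that

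$$\Omega=-(SJ+J'S)$$

is positive semidefinite of rank $s$.

*Step 2: a new environment.* Let $g(z)$ list the components of $Q(z,\theta^*)$ and the upper triangle of

$$S\,\partial_\theta Q(z,\theta^*)+\partial_\theta Q(z,\theta^*)'S.$$

These are $\nu(k)$ numbers. By (3), there is $\tilde P\in\mathcal P$ with

$$\mathbf E_{\tilde P}\,g=\mathbf E_{P^*}g,\qquad R(\tilde P,F(\theta^*))>\delta+4\eta.$$

Put $\Delta=(1-\eta)(\tilde P-P^*)$. Then $P^*+\Delta$ is interior to $\mathcal P$ and lies within total variation distance $\eta$ of $\tilde P$. Moreover, $q(\theta^*)\Delta=0$, and $\tilde J=\partial_\theta\bar Q(P^*+\Delta,\theta^*)$ satisfies

$$S\tilde J+\tilde J'S=-\Omega. \tag{7}$$

*Step 3: moving the equilibria.* The rows selected in Step 1 remain independent for $\theta$ near $\theta^*$. Let $\Delta(\theta)$ be the orthogonal projection of $\Delta$ on their common kernel. This is a $C^2$ function with $\Delta(\theta^*)=\Delta$. The map

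$$\Psi(P,\theta)=(P+\Delta(\theta),\theta)$$

is a diffeomorphism near $e^*$, and we restrict $E$ and $M$ to its domain. For $(P,\theta)\in E$, the selected rows span the row space, so $q(\theta)\Delta(\theta)=0$. Hence $\Psi(E)$ consists of equilibria. It has positive measure in the manifold $\Psi(M)$, and $\Psi(e^*)$ is a point of density. As in Step 1, the Jacobian has rank at most $s$ at every point of density of $\Psi(E)$. In particular, $\operatorname{rank}\tilde J\le s$.

*Step 4: the moved equilibria attract.* By (7), $\ker\tilde J\subset\ker\Omega$. The first space has dimension at least $k-s$ and the second has dimension $k-s$, so they coincide.

Suppose that $\tilde Jv=\lambda v$ with $v\ne0$ complex and $\operatorname{Re}\lambda\ge0$. Then (7) gives

$$2\operatorname{Re}\lambda\ \bar v'Sv=-\bar v'\Omega v\le0.$$

Thus $\Omega v=0$, and so $\lambda=0$. Equation (7) also shows that $e^{t\tilde J}$ is bounded for $t\ge0$. The eigenvalue zero therefore has algebraic multiplicity $k-s$, and $\tilde J$ has index $s$.

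By continuity, all points of $\Psi(E)$ near $\Psi(e^*)$ have index at least $s$. Almost all of them are points of density, and so have index exactly $s$. Let $\tilde E$ be the set of points of index $s$ in $\Psi(E)$ within a small neighborhood of $\Psi(e^*)$. Then $\mathcal H^{l-s}(\tilde E)>0$, and $W(\tilde E)$ has positive measure by the lemma.

If the neighborhood is small enough, each $(P,\theta)\in\tilde E$ has $P\in\mathcal P$ within distance $3\eta/2$ of $\tilde P$. By property 2 of Step 1,

$$R(P,F(\theta))\ge R(\tilde P,F(\theta^*))-3\eta-\eta>\delta.$$

This proves Theorem 2.

### Proof of Theorem 1: the lower bounds

Assume (G) and fix $P$. The limit $\theta^*$ of any solution is an equilibrium. Take $g=Q(\cdot,\theta^*)$ and $a=F(\theta^*)$. If $\mathbf E_{\tilde P}\,g=\mathbf E_P\,g=0$, the constant path $\theta^*$ is a solution for $\tilde P$, so $R(\tilde P,a)\le\delta$. Thus $w_k\le\delta$. This is the argument used for estimating equations by Frongillo & Kash (2021).

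Assume (E), and suppose that $w_{\nu(k)}(P)>\delta$ for some $P$. By (6) and Fubini's theorem, the set $B=(1-t)P+t\operatorname{int}\mathcal P$ meets the hypotheses of Theorem 2 for small $t>0$. By Fubini's theorem again, its conclusion contradicts (E).

### Proof of Theorem 1: the constructions

We let one weight run through a list of candidates until a test stops it. This device comes from adaptive control (Mårtensson, 1985). The pairing of a resting state with a certificate also has a counterpart in distributed computing (Dolev, Gouda & Schneider, 1999). It suffices to specify mean fields which are affine in $P$, since $Q(z,\cdot)$ is then the field for the point mass at $z$.

Suppose that $w_n<\delta$, and fix $K\ge2$. For each $P$, choose $a$ and $g$ for which the supremum in (3) is below $\delta$, and center $g$ so that $\mathbf E_P\,g=0$. The continuous function $|\mathbf E_{\tilde P}\,g|$ has no zero on the compact set $\{\tilde P:R(\tilde P,a)\ge\delta\}$. After rescaling $g$, it exceeds $K$ there. By compactness of $\mathcal P$, we obtain finitely many pairs $(a_j,g_j)$ such that, for every $P$,

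$$|\mathbf E_P\,g_j|<1\ \text{ for some }j,\qquad\text{and}\qquad|\mathbf E_P\,g_j|\le K\ \Longrightarrow\ R(P,a_j)\le\delta. \tag{8}$$

Call $j$ *good* if $|\mathbf E_P\,g_j|<1$. Repeat the list periodically over all integers $j$.

Put $I_j=2\pi j+[\pi/2,3\pi/2]$. Let $\beta$ be smooth and $2\pi$-periodic, zero on the $I_j$, positive elsewhere, and of integral one over a period. Let $\chi_j(\varphi)=\chi_0(\varphi-2\pi j)$ be a smooth, compactly supported partition of unity with $\chi_j=1$ on $I_j$. Put

$$G(\varphi)=\sum_j\chi_j(\varphi)\,\mathbf E_P\,g_j,$$

so that $|G|\le C$ for a constant $C$ independent of $P$. In each construction, $\varphi$ is one of the weights, and $F=a_j$ for $2\pi j\le\varphi<2\pi(j+1)$.

*Part (a).* Take $n=k$, $K=2$ and $u\in\mathbb R^k$, and set

$$\dot u=G(\varphi)-u,\qquad\dot\varphi=\beta(\varphi)+\psi(|u|^2).$$

Here $\psi$ is smooth, zero on $[0,4]$ and positive beyond, with $t_0\sup\psi<\pi$ for $t_0=\log(2C+1)$.

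The weight $\varphi$ is nondecreasing, and eventually $|u|\le C+1$. If $\varphi$ enters a good interval after that, it cannot cross it within time $t_0$. From then on $|u|<2$, and $\varphi$ is at rest. Hence $\varphi$ is bounded and tends to some $\varphi^*$, and $u\to G(\varphi^*)$. The limit is an equilibrium, so $\varphi^*$ lies in some $I_j$ and $|\mathbf E_P\,g_j|\le2$. It is desired by (8).

*Part (b).* Take $n=\nu(k)$ and $K=2(k+1)$. Identify $\mathbb R^n$ with the symmetric $(k+1)\times(k+1)$ matrices of trace zero, with the Frobenius norm, and put $A_j=\mathbf E_P\,g_j-I$. If $j$ is good, $A_j$ is negative definite. If $A_j$ is negative semidefinite, the eigenvalues of $\mathbf E_P\,g_j$ are at most one and sum to zero. Then $|\mathbf E_P\,g_j|\le K$, and so $R(P,a_j)\le\delta$.

With $u\in\mathbb R^{k+1}$ and $\Lambda=7(2\pi C+1)$, set

$$\dot u=\big(G(\varphi)-I-\Lambda\beta(\varphi)I\big)u,\qquad\dot\varphi=1+2\cos\varphi+\frac{4|u|^2}{1+|u|^2}.$$

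We always have $\dot\varphi\le7$. We have $\dot\varphi\ge1$ in the closed gaps between the $I_j$, and also whenever $|u|\ge1$. A solution therefore either ends up staying in one $I_j$ or passes through all later intervals in order.

To exclude the second case, let $r_j$ be the value of $|u|$ on entering $I_j$. An uninterrupted stay in $I_j$ with $|u|\ge1$ lasts at most $\pi$, so $|u|\le e^{\pi C}\max(1,r_j)$ on leaving. Crossing the next gap takes time at most $\pi$, and $\int\beta\,dt\ge1/7$ during the crossing. Hence

$$r_{j+1}\le e^{2\pi C-\Lambda/7}\max(1,r_j)\le\tfrac12\max(1,r_j).$$

The solution thus enters some good interval with $|u|\le1/2$. There $|u|$ cannot increase, so $\dot\varphi<0$ at the midpoint, and the interval is never crossed.

So $\varphi(t)\in I_j$ for some $j$ and all $t$ beyond some integer $T$, and then $u(t)=e^{(t-T)A_j}u(T)$. If $A_j$ has a positive eigenvalue, $u(T)$ must be orthogonal to the corresponding eigenspace, since otherwise $|u|\to\infty$ and $\varphi$ leaves $I_j$. The flow maps are diffeomorphisms and there are countably many pairs $(j,T)$. This case therefore arises only from a null set of starting points.

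In the remaining case $R(P,a_j)\le\delta$, and $u(t)$ converges exponentially fast to the projection $u^*$ of $u(T)$ on $\ker A_j$. Outside another null set, $|u^*|^2\ne1/3$. The right side of the equation for $\varphi$ is then a function of $\varphi$ with only simple zeros, plus an exponentially decaying term. At late times, a point which is not one of these zeros can be crossed in one direction only. Being bounded, $\varphi$ thus converges to a zero $\varphi^*$. The difference $y=\varphi-\varphi^*$ tends to zero and satisfies $\dot y=c(t)y+O(e^{-\alpha t})$, where $\alpha>0$ and $c(t)$ has a nonzero limit. Variation of constants shows that $y$ decays exponentially. This proves (E).

*Part (c).* We may assume $\delta<1$. By [A 1] and [A 2], there is a finite list $a_j\in H$ with $\min_jR(P,a_j)\le\delta/4$ for all $P$. Repeat it periodically, and put $L(\varphi)=\sum_j\chi_j(\varphi)\Phi(P,a_j)$. Let $\psi$ be smooth and nondecreasing, zero exactly on $(-\infty,\delta/2]$, and equal to one on $[1,\infty)$. Choose $\gamma>0$ with $3e^{-\pi/\gamma}\le\delta/4$. Consider first the system

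$$\dot\sigma=\gamma,\qquad\dot v=L(\varphi)-L(\sigma)-v,\qquad\dot\varphi=\beta(\varphi)+\gamma\psi(v). \tag{9}$$

Eventually $|v|\le2$. Call $I_j$ optimal if $a_j$ has the least error in the list. While $\varphi$ is in an optimal interval, $\dot v\le-v$. So $v$ falls to $\delta/2$ before the time $\pi/\gamma$ needed to cross the interval, and $\varphi$ stops. Hence $\varphi$ increases to a finite limit $\varphi^*$, which lies in some $I_i$.

As $\psi(v)$ is integrable and $\dot v$ is bounded, $\limsup v\le\delta/2$. On the other hand, each time $\sigma$ finishes crossing an optimal interval,

$$v\ge\Phi(P,a_i)-\min_j\Phi(P,a_j)-3e^{-\pi/\gamma}-o(1).$$

It follows that $R(P,a_i)\le\delta$.

To make all weights converge, substitute $\sigma=\rho^{-2}$ and $v=\zeta/\rho$ for $\rho\ne0$. System (9) becomes

$$\dot\rho=-\tfrac12\gamma\rho^3,\qquad\dot\zeta=-(1+\tfrac12\gamma\rho^2)\zeta+\rho\big(L(\varphi)-L(\rho^{-2})\big),\qquad\dot\varphi=\beta(\varphi)+\gamma\psi(\zeta/\rho).$$

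Multiply the right sides by $\exp(-\rho^{-2})$, and define them to be zero at $\rho=0$. The resulting field is infinitely differentiable on $\mathbb R^3$ and affine in $P$. Off the plane $\rho=0$, the factor only changes the time scale. Every solution which starts off this plane therefore converges to a desired point $(0,0,\varphi^*)$. This proves (C) and completes the proof of Theorem 1.
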